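Claude

*Autonomous unpublished manuscript*

*Research Article*

# Second-Order Kuhn-Tucker Conditions for Benson Proper Efficiency in Set-Valued Problems with Separately Convex Image Cones

Second-order Kuhn-Tucker conditions with linear multipliers are proved for Benson proper efficient solutions of set-valued problems whose image cone need not be convex. It is assumed that the objective cone has a weakly compact base, that the constraint cone has interior points, and that a Slater type condition holds. Convexity is required only on the translates of a given family of subspaces. Within a class of families called admissible, those for which the multiplier rule always holds are characterized exactly. For $p$ objectives and $m$ inequality constraints, $p+m$ suitable planes are enough. This strengthens a theorem of Wang and Yu, once a constraint qualification missing from that theorem is supplied.

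## 1. Introduction

Multiplier rules for properly efficient solutions are useful because they give a positive weight to every objective. The notions of proper efficiency used here go back to Borwein [1] and Benson [2]. For set-valued maps, such rules are usually expressed through the tangent sets of [3].

Jahn et al. [4] introduced second-order epiderivatives for this purpose. Wang and Li [5] defined generalized higher-order epiderivatives by passing to the cone generated by the translated epigraph. With these, Wang and Yu [6, Theorem 5.3] stated a second-order Kuhn-Tucker rule for Benson proper efficiency, assuming that this cone is convex and that the objective cone has a compact base. Zhang and Wang [7] later studied Benson proper efficiency by means of a second-order radial epiderivative.

The convexity needed for linear multipliers has been relaxed several times. Li [8] used subconvexlike maps, Yang et al. [9] introduced nearly subconvexlike maps, and Sach [10, 11] treated nearly subconvexlike and ic-cone-convexlike maps. All these hypotheses make the closed cone generated by the translated upper image convex, so that a classical separation theorem applies. For nonconvex images, García-Castaño et al. [12] used sublinear scalarizations, and García-Castaño and Melguizo-Padial [13] used processes as multipliers.

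The present paper keeps the multipliers linear and allows the closed image cone to be nonconvex. The starting idea is due to Kirchheim and Kristensen [14]. Working in the calculus of variations, they proved that a positively homogeneous real function on a finite-dimensional space has a linear minorant if it is convex along a spanning cone of directions. We develop their blow-up argument into a separation theorem for cones that are convex along subspaces with possibly no common direction. We then obtain strictly positive multipliers from it.

Suppose that the objective cone has a weakly compact base, the constraint cone is solid, and a Slater type condition holds. Our main result, Theorem 5.1, gives the conclusion of [6, Theorem 5.3], with one multiplier for all critical directions, when the closed image cone is convex along an admissible and determining family of subspaces (Definition 2.5). Theorem 5.9 shows that the rule fails for every admissible family that is not determining. The convex case corresponds to the family consisting of the whole space. No constraint qualification appears in [6, Theorem 5.3], but that statement is false without one (Example 5.3).

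Section 2 fixes the notation and introduces the families of subspaces. Section 3 contains the separation theorems. Section 4 deals with problems over a fixed set. Section 5 proves the Kuhn-Tucker conditions, a version for ordinary second-order adjacent sets, and the sharpness results.

## 2. Preliminaries

The spaces $X,Y,Z$ are real normed spaces, and $C\subset Y$ and $D\subset Z$ are nontrivial closed convex pointed cones. **We always assume that $\operatorname{int}D\ne\emptyset$ and that $C$ has a weakly compact base $B$.** Thus $B$ is convex, $0\notin B$, and $C=\operatorname{cone}B$. We write $C^+$ for the dual cone and $C^{+i}$ for the set of continuous linear functionals that are positive on $C\setminus\{0\}$.

Put $W=Y\times Z$ and $P=C\times D$. A functional $\lambda=(\phi,\psi)\in W^*$ acts by $\lambda(y,z)=\phi(y)+\psi(z)$.

Let $F:E\to2^Y$ and $G:E\to2^Z$ have nonempty values on $E\subset X$, and let $(F,G)(x)=F(x)\times G(x)$. We study the problems

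$$\min F(x)\quad\text{s.t. }x\in E,\tag{OP}$$

$$\min F(x)\quad\text{s.t. }x\in K:=\{x\in E\mid G(x)\cap(-D)\neq\emptyset\}.\tag{SOP}$$

*Definition 2.1* (see [2, 6]). A pair $(x_0,y_0)$ with $x_0\in K$ and $y_0\in F(x_0)$ is a Benson proper efficient element of (SOP) if

$$\operatorname{cl}\operatorname{cone}(F(K)+C-y_0)\cap(-C)=\{0\}.\tag{2.1}$$

For (OP), replace $K$ by $E$.

Clearly, (2.1) holds if $y_0$ minimizes some $\phi\in C^{+i}$ on $F(K)$.

*Definition 2.2* (see [3, 5]). Let $S$ be a subset of a normed space and $s\in S$. The second-order contingent set $T^{(2)}_S(s,d)$ consists of all $\xi$ such that $s+h_nd+h_n^2\xi_n\in S$ for some $h_n\to0^+$ and $\xi_n\to\xi$. The second-order adjacent set $T_S^{b(2)}(s,d)$ consists of all $\xi$ for which such $\xi_n$ exist for every sequence $h_n\to0^+$. The adjacent cone is the closed cone $T^b_S(s)=T_S^{b(2)}(s,0)$. The generalized second-order sets are

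$$G\text{-}T^{(2)}_S(s,d)=T^{(2)}_{\operatorname{cone}(S-s)}(0,d),\qquad G\text{-}T^{b(2)}_S(s,d)=T^{b(2)}_{\operatorname{cone}(S-s)}(0,d).$$

When $S$ is an epigraph, these are the graphs of the generalized second-order contingent and adjacent epiderivatives $G\text{-}D^{(2)}$ and $G\text{-}D^{b(2)}$.

Fix $x_0\in K$, $y_0\in F(x_0)$, and $z_0\in(G(x_0)+D)\cap(-D)$. This allows every $z_0\in G(x_0)\cap(-D)$, as in [6], and also $z_0=0$. The upper image and the image cone are

$$A=(F,G)(E)+P,\qquad Q=\operatorname{cone}(A-(y_0,z_0)).\tag{2.2}$$

Note that $Q+P\subset Q$.

Let $S=\operatorname{epi}(F,G)=\{(x,y,z)\mid x\in E,\ (y,z)\in(F,G)(x)+P\}$ and $s_0=(x_0,y_0,z_0)$. For $d=(u,v,w)$, let $\Delta(d)$, $\Delta^b(d)$, and $\Theta(d)$ be the projections onto $W$ of

$$G\text{-}T^{(2)}_S(s_0,d),\qquad G\text{-}T^{b(2)}_S(s_0,d),\qquad T^{b(2)}_S(s_0,d),$$

respectively. Thus $\Delta(d)$ and $\Delta^b(d)$ are the ranges of the two generalized epiderivatives, and $\Theta(d)\subset\Delta^b(d)\subset\Delta(d)$.

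**Lemma 2.3.** *The following statements hold.*

- (i) *If $\Delta(d)\neq\emptyset$, then $0\in\Delta^b(d)$. Moreover, $Q\subset\Delta^b(0,0,0)$.*
- (ii) *Let $\lambda\in W^*$ be nonnegative on $Q$, let $(v,w)\in-P$, and let $\Delta(u,v,w)\ne\emptyset$. Then $\lambda(v,w)=0$, and $\lambda\ge0$ on $\Delta(u,v,w)$.*
- (iii) *If $(y,0)\in Q$, then $y\in\operatorname{cone}(F(K)+C-y_0)$.*

*Proof.* (i) If $\Delta(d)\ne\emptyset$, then $d\in\operatorname{cl}\operatorname{cone}(S-s_0)$. For every $h_n\to0^+$, there are therefore points of $\operatorname{cone}(S-s_0)$ within distance $h_n^3$ of $h_nd$. Hence $0\in\Delta^b(d)$. The inclusion follows by taking constant sequences $\xi_n$.

(ii) For $\xi\in\Delta(u,v,w)$, there are $h_n\to0^+$ and $\xi_n\to\xi$ with $(v,w)+h_n\xi_n\in Q$. Thus $\lambda(v,w)+h_n\lambda(\xi_n)\ge0$. Since $P\subset Q$, we also have $\lambda(v,w)\le0$. Both assertions follow.

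(iii) Write $(y,0)=t(y'+c-y_0,\ z'+k-z_0)$ with $t>0$, $(y',z')\in(F,G)(x)$, and $(c,k)\in P$. Then $z'=z_0-k\in-D$, so $x\in K$. $\square$

*Definition 2.4.* Let $\mathcal L$ be a nonempty family of linear subspaces of $W$. A subset of $W$ is *$\mathcal L$-convex* if its intersection with $\xi+L$ is convex for all $\xi\in W$ and $L\in\mathcal L$. The map $(F,G)$ is *generalized $\mathcal L$-convex* at $(x_0,y_0,z_0)$ if $\operatorname{cl}Q$ is $\mathcal L$-convex.

*Definition 2.5.* The family $\mathcal L$ is *admissible* if one of the following conditions holds.

- (A1) Every $L\in\mathcal L$ has the form $Y\times Z_L$.
- (A2) There are $e\in\operatorname{int}C$ and a weakly closed set $B_0\subset B$ with $\operatorname{cl}\operatorname{conv}B_0=B$ such that:
  - for each $b\in B_0$, some $L\in\mathcal L$ contains both $(e,0)$ and $(b,0)$;
  - every $L\in\mathcal L$ contains $(e,0)$ or is spanned by $L\cap P$.

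The family is *determining* if, for all $\phi\in C^+\setminus\{0\}$ and all distinct $\psi_1,\psi_2\in D^+$, the restrictions of $(\phi,\psi_1)$ and $(\phi,\psi_2)$ to some $L\in\mathcal L$ are linearly independent.

Neither property depends on $F$ or $G$.

*Example 2.6.* (a) Under (A1), the two functionals above agree and are nonzero on $Y\times\{0\}$. So $\mathcal L$ is determining exactly when no two distinct elements of $D^+$ agree on every $Z_L$. This holds if the spaces $Z_L$ span a dense subspace of $Z$. In particular, $\{W\}$ is admissible and determining.

In (b) and (c), let $Y=\mathbb R^p$, $Z=\mathbb R^m$, $C=\mathbb R^p_+$, and $D=\mathbb R^m_+$. Let $B$ be the unit simplex, and let $e_1,\dots,e_{p+m}$ be the unit vectors of $W$.

(b) For $e\in\operatorname{int}C$, the $p+m$ subspaces $\operatorname{span}\{(e,0),e_k\}$ form an admissible and determining family. Here $B_0$ is the set of vertices of $B$.

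(c) Let $\mathcal I$ be a collection of subsets of $\{1,\dots,p+m\}$, one of which contains $\{1,\dots,p\}$. The subspaces $\operatorname{span}\{e_k\mid k\in I\}$, $I\in\mathcal I$, form a family satisfying (A2). It is determining if and only if

$$\text{each pair }\{i,j\}\text{ with }i\le p<j\text{ lies in some }I\in\mathcal I.\tag{2.3}$$

For sufficiency, choose an objective coordinate $i$ at which $\phi$ is positive and a constraint coordinate $j$ at which $\psi_1$ and $\psi_2$ differ. For necessity, note that if $\{i,j\}$ violates (2.3), then $e_i^*$ and $e_i^*+e_j^*$ are dependent on every member of the family.

## 3. Properties of Separately Convex Cones and Their Generalized Second-Order Tangent Sets

By an *open cone* we mean a nonempty open set $U\subset W$ such that $0\notin U$ and $tU=U$ for all $t>0$. Put

$$R(U)=\{d\in W\mid U+d\subset U\}.$$

**Proposition 3.1.** *Let $U$ be an $\mathcal L$-convex open cone. Then:*

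- (i) *$R(U)$ is a closed convex cone, and $U\cap(-R(U))=\emptyset$;*
- (ii) *$U\cap L\subset R(U)$ for every $L\in\mathcal L$;*
- (iii) *for $d\in R(U)\setminus U$, the set $U_d=U+\mathbb Rd$ is an $\mathcal L$-convex open cone, and $R(U)+\mathbb Rd\subset R(U_d)$.*

*Proof.* (i) The set $R(U)$ is stable under sums and nonnegative multiples. If $d_n\in R(U)$, $d_n\to d$, and $\xi\in U$, then $\xi+d=(\xi+d-d_n)+d_n\in U$ for large $n$. So $R(U)$ is closed. The last assertion follows from $0\notin U$.

(ii) Let $d\in U\cap L$ and $\xi\in U$. For large $t>1$, we have $\xi+td=t(d+\xi/t)\in U$. Convexity of $U\cap(\xi+L)$ gives $\xi+d\in U$.

(iii) The open $\mathcal L$-convex sets $U-td$, $t\ge0$, increase with $t$, and their union is $U_d$. Hence $U_d$ is open and $\mathcal L$-convex. It omits $0$, because $td\notin U$ for $t\ge0$. The remaining assertions are immediate. $\square$

*Remark 3.2.* The sets $\operatorname{cl}U-td$ also increase with $t$, so Definition 2.2 gives

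$$\operatorname{cl}U_d=G\text{-}T^{(2)}_{\operatorname{cl}U}(0,d)=G\text{-}T^{b(2)}_{\operatorname{cl}U}(0,d).$$

The next proof enlarges $U$ until this operation has no further effect. The use of a maximal element follows the classical proofs of the Hahn-Banach theorem.

**Theorem 3.3.** *Let $P'\subset W$ be a convex cone, let $U$ be an $\mathcal L$-convex open cone with $U+P'\subset U$, and let $a\in P'\cap U$. Assume that:*

- (i) *every $L\in\mathcal L$ contains $a$ or is spanned by $L\cap P'$;*
- (ii) *any two distinct elements of $\{\lambda\in(P')^+\mid\lambda(a)=1\}$ are linearly independent on some $L\in\mathcal L$.*

*Then, for every $d\in R(U)\setminus U$, and in particular for $d=0$, there is $\lambda\in(P')^+$ with*

$$\lambda(a)=1,\qquad\lambda(d)=0,\qquad\lambda>0\ \text{ on }U.\tag{3.1}$$

*Proof.* Consider all $\mathcal L$-convex open cones $V\supset U$ with $P'+\mathbb Rd\subset R(V)$. This collection contains $U_d$ and is closed under unions of chains. By Zorn's lemma it has a maximal element $V$. Put $R=R(V)$.

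If $\xi\in R\setminus V$, then $V_\xi$ belongs to the collection by Proposition 3.1(iii). Thus $V_\xi=V$ and $-\xi\in R$. Consequently,

$$\lambda(\xi)=0\qquad\text{for all }\lambda\in R^+\text{ and }\xi\in R\setminus V.\tag{3.2}$$

Since $a\in V$, the closed convex cone $R$ does not contain $-a$. So the set $\Sigma=\{\lambda\in R^+\mid\lambda(a)=1\}$ is nonempty. We claim that it is a singleton.

Suppose that $\lambda_1,\lambda_2\in\Sigma$ are distinct. By (ii), they are independent on some $L\in\mathcal L$. The set

$$\Gamma=\{\xi\in L\mid(\lambda_1(\xi),\lambda_2(\xi))\ne(0,0)\}$$

is the complement in $L$ of a subspace of codimension two, so it is path connected. Proposition 3.1(ii) and (3.2) give

$$\Gamma\cap V=\Gamma\cap R.$$

This set is therefore both open and closed in $\Gamma$. It is nonempty, because (i) shows that $\Gamma$ meets $P'\subset R$. Hence $\Gamma\subset R$. This is impossible, since $\lambda_1$ takes negative values on $\Gamma$. The claim follows.

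Write $\Sigma=\{\lambda\}$. For $\mu\in R^+$, the functional $(\lambda+\mu)/(1+\mu(a))$ belongs to $\Sigma$, so $\mu=\mu(a)\lambda$. By the bipolar theorem, $R=\{\xi\mid\lambda(\xi)\ge0\}$. As $V\cap(-R)=\emptyset$, we get $\lambda>0$ on $V$. Finally, $P'+\mathbb Rd\subset R$ gives $\lambda\in(P')^+$ and $\lambda(d)=0$. $\square$

*Remark 3.4.* If $W$ is finite-dimensional and every $L$ contains $a$, Theorem 3.3 is essentially the result of [14] applied to $\xi\mapsto\inf\{t\mid\xi+ta\in U\}$. Proposition 3.1 is a geometric form of the argument of that paper. The connectedness step allows families without a common direction, such as the family of all coordinate planes.

**Lemma 3.5.** *Let $P'$ be a convex cone with nonempty interior, and let $T\neq W$ be an $\mathcal L$-convex cone with $T+P'\subset T$. Then $U=\operatorname{int}T$ is an $\mathcal L$-convex open cone, and*

$$U+P'\subset U,\qquad T+\operatorname{int}P'\subset U,\qquad T\subset\operatorname{cl}U.$$

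*Proof.* The sets $U+P'$ and $T+\operatorname{int}P'$ are open subsets of $T$. This gives the first two inclusions, and the second implies the third. Since $T\ne W$, we have $0\notin U$.

If two points of $U$ differ by an element of $L\in\mathcal L$, then every sufficiently small translate of the segment joining them lies in $T$. So the segment lies in $U$. $\square$

We can now produce strictly positive multipliers.

**Theorem 3.6.** *Let $\mathcal L$ be admissible and determining, and let $(x_0,y_0)$ be a Benson proper efficient element of (SOP). Let $T\subset\operatorname{cl}Q$ be a closed $\mathcal L$-convex cone that satisfies $T+P\subset T$ and meets $Y\times(-\operatorname{int}D)$. Then some $(\phi,\psi)\in C^{+i}\times D^+$ is nonnegative on $T$.*

*Proof.* Put $M=\operatorname{cl}\{y\mid(y,0)\in Q\}$. By Lemma 2.3(iii) and (2.1),

$$M\cap(-C)=\{0\}.\tag{3.3}$$

Fix $(\hat y,\hat z)\in T$ with $\hat z\in-\operatorname{int}D$.

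*Case (A1).* The subspace spanned by the spaces $Z_L$ meets $-\operatorname{int}D$. Otherwise, separation would give a nonzero $\psi\in D^+$ vanishing on every $Z_L$, contrary to Example 2.6(a). So there are $L_j\in\mathcal L$ and $\zeta_j\in Z_{L_j}$, $1\le j\le k$, whose partial sums $\sigma_j=\zeta_1+\dots+\zeta_j$ satisfy $\sigma_k\in-\operatorname{int}D$. Put $\sigma_0=0$.

After multiplying $(\hat y,\hat z)$ by a large number, we have $z-\hat z\in D$, and hence $(\hat y,z)\in T$, whenever $\|z\|\le\sum_j\|\zeta_j\|$.

The set $T_0=\{y\mid(y,0)\in T\}$ is a closed convex cone. We show that $T_0\subset M$. Let $y\in T_0$ and $0<t<1$, and put $\eta_j=\hat y+(1-t)^j(y-\hat y)$. Then

$$(\eta_j,t\sigma_j)=(1-t)(\eta_{j-1},t\sigma_{j-1})+t(\hat y,\ t\sigma_{j-1}+\zeta_j).$$

The two points on the right differ by an element of $L_j$. By induction, $(\eta_k,t\sigma_k)\in T\subset\operatorname{cl}Q$. Every $(y',z')\in Q$ close enough to this point has $z'\in-D$, so $(y',0)\in Q$. Hence $\eta_k\in M$. Letting $t\to0^+$ gives $y\in M$.

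By (3.3), $T_0$ is disjoint from the weakly compact convex set $-B$. Strong separation gives $\phi\in C^{+i}$ with $\phi\ge0$ on $T_0$. Choose $e\in C$ with $\phi(e)=1$, and put

$$a=(e,0),\qquad C'=\{y\mid\phi(y)\ge0\},\qquad P'=C'\times D,\qquad T'=T+(C'\times\{0\}).$$

The cone $T'$ is $\mathcal L$-convex, because the convex set $C'\times\{0\}$ lies in every $L\in\mathcal L$. Also, $T'+P'\subset T'$ and $-a\notin T'$. So Lemma 3.5 applies to $U=\operatorname{int}T'$. For small $t>0$, we have $a-t(\hat y,\hat z)\in\operatorname{int}P'$, and therefore $a\in U$.

The elements of $(P')^+$ with value $1$ at $a$ are exactly the pairs $(\phi,\psi)$ with $\psi\in D^+$. Since $\mathcal L$ is determining, Theorem 3.3 gives such a pair that is positive on $U$. It is nonnegative on $T\subset\operatorname{cl}U$.

*Case (A2).* Now $\operatorname{int}P\ne\emptyset$. Put $U=\operatorname{int}T$ and $a=(e,0)$. For $\xi\in U$, the set $U\cap(\xi-\operatorname{int}P)$ is a nonempty open subset of $\operatorname{cl}Q$, so it meets $Q$. Hence

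$$U\subset Q+P\subset Q.\tag{3.4}$$

By (3.3) and (3.4), $T\ne W$, so Lemma 3.5 applies with $P'=P$. As in the first case, $a\in U$.

Condition (i) of Theorem 3.3 is part of (A2). To check condition (ii), let $\lambda_i=(\phi_i,\psi_i)\in P^+$, $i=1,2$, have value $1$ at $a$ and be dependent on every $L\in\mathcal L$. They agree on every $L$ containing $a$. Thus $\phi_1=\phi_2$ on $B_0$, hence on $C$, and hence on $C-C=Y$. Since $\mathcal L$ is determining, $\psi_1=\psi_2$.

Fix $b\in B_0$ and a member $L$ containing $a$ and $(b,0)$. The set

$$I=\{t\ge0\mid(e-tb,0)\in U\}$$

is open in $[0,\infty)$ and contains $0$. It is bounded, since otherwise (3.4) would give $-b\in M$. Let $\tau=\sup I>0$ and $d=(e-\tau b,0)$. Then $d\notin U$, and $d\in\operatorname{cl}(U\cap L)\subset R(U)$ by Proposition 3.1.

Theorem 3.3 gives $(\phi_b,\psi_b)\in P^+$ that is nonnegative on $T$ and satisfies $\phi_b(b)=1/\tau>0$. Finitely many of the weakly open sets $\{\phi_b>0\}$ cover the weakly compact set $B_0$. Let $(\phi,\psi)$ be the sum of the corresponding pairs. Then $\phi$ has a positive minimum on $B_0$, so it is positive on $B=\operatorname{cl}\operatorname{conv}B_0$. Thus $\phi\in C^{+i}$. $\square$

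**Proposition 3.7.** *Let $\mathcal L$ be admissible, let $S\subset W$ satisfy $S+P\subset S$, and let $s\in S$. Suppose that $S\cap N$ is $\mathcal L$-convex for some neighborhood $N$ of $s$. Then $T=T^b_S(s)$ is $\mathcal L$-convex, and $T+P\subset T$.*

*Proof.* The inclusion is clear. Let $\xi^1,\xi^2\in T$ with $\xi^1-\xi^2\in L\in\mathcal L$. Given $h_n\to0^+$, choose $\xi^i_n\to\xi^i$ with $s+h_n\xi_n^i\in S$.

Under (A2), take $k\in\operatorname{int}P$ and put $\eta_n^i=\xi^i+k$. Under (A1), take $k\in\{0\}\times\operatorname{int}D$, and let $\eta^i_n$ have the $Y$-component of $\xi^i_n$ and the $Z$-component of $\xi^i+k$.

In both cases, $\eta^i_n\to\xi^i+k$ and $\eta_n^1-\eta_n^2\in L$. For large $n$, we have $\eta_n^i-\xi_n^i\in P$, and so $s+h_n\eta_n^i\in S\cap N$. Taking convex combinations gives $t\xi^1+(1-t)\xi^2+k\in T$ for $t\in[0,1]$. Now let $k\to0$. $\square$

Taking $S=Q$ and $s=0$ shows that, for admissible families, $\mathcal L$-convexity of $Q$ implies that of $\operatorname{cl}Q$.

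## 4. Second-Order Optimality Conditions of (OP)

In this section, $x_0\in E$, $y_0\in F(x_0)$, and $M_F=\operatorname{cl}\operatorname{cone}(F(E)+C-y_0)$. We write $\Delta_F(u,v)$ for the range of $G\text{-}D^{(2)}F(x_0,y_0,u,v)$.

Problem (OP) is the case $Z=\mathbb R$, $D=\mathbb R_+$, $G\equiv\mathbb R$, $z_0=0$ of (SOP). In this case $\operatorname{cl}Q=M_F\times\mathbb R$ and $\Delta(u,v,0)=\Delta_F(u,v)\times\mathbb R$. By Lemma 2.3, a functional $\phi\in Y^*$ is nonnegative on $M_F$ if and only if

$$\phi(y)\ge0\qquad\text{for all }(u,v)\in X\times(-C)\text{ and }y\in\Delta_F(u,v).\tag{4.1}$$

**Theorem 4.1.** *Let $e\in\operatorname{int}C$, and let $B_0\subset B$ be weakly closed with $\operatorname{cl}\operatorname{conv}B_0=B$. Assume that $M_F$ has a convex intersection with every translate of $\operatorname{span}\{e,b\}$, for each $b\in B_0$. Then $(x_0,y_0)$ is a Benson proper efficient element of (OP) if and only if (4.1) holds for some $\phi\in C^{+i}$.*

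*Proof.* The family $\{\operatorname{span}\{e,b\}\times\mathbb R\mid b\in B_0\}$ satisfies (A2). It is determining, because its members contain $(e,0)$ and $(0,1)$. Necessity follows from Theorem 3.6 with $T=M_F\times\mathbb R$. Conversely, if $\phi\in C^{+i}$ is nonnegative on $M_F$, then $M_F\cap(-C)=\{0\}$. $\square$

*Remark 4.2.* For solid $C$, Theorem 4.1 reduces the convexity assumed in [6, Theorem 4.2] to convexity of plane sections of $M_F$. For $C=\mathbb R_+^p$, only $p$ families of parallel planes are involved.

For weak efficiency, the coordinate planes can be used instead.

**Theorem 4.3.** *Let $Y=\mathbb R^p$ and $C=\mathbb R^p_+$ with $p\ge2$. Assume that every section of $M_F$ parallel to a coordinate plane is convex. Then $(F(E)-y_0)\cap(-\operatorname{int}C)=\emptyset$ if and only if (4.1) holds for some $\phi\in C^+\setminus\{0\}$.*

*Proof.* Sufficiency is immediate. For necessity, $M_F$ misses $-\operatorname{int}C$. Theorem 3.3 and Lemma 3.5 do not use the product structure of $W$, so we apply them in $\mathbb R^p$ with $U=\operatorname{int}M_F$, $P'=C$, and $a=(1,\dots,1)$. Each coordinate plane is spanned by elements of $C$. Two distinct functionals with value $1$ at $a$ have a nonzero $2\times2$ minor, so they are independent on a coordinate plane. Theorem 3.3 now gives $\phi$. $\square$

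## 5. Second-Order Kuhn-Tucker Type Optimality Conditions of (SOP)

We begin with the main result.

**Theorem 5.1.** *Let $C$ have a weakly compact base, let $\operatorname{int}D\neq\emptyset$, and let $\mathcal L$ be admissible and determining. Assume that:*

- (i) *$(F,G)$ is generalized $\mathcal L$-convex at $(x_0,y_0,z_0)$;*
- (ii) *$G(E)\cap(z_0-\operatorname{int}D)\ne\emptyset$;*
- (iii) *$(x_0,y_0)$ is a Benson proper efficient element of (SOP).*

*Then there are $\phi\in C^{+i}$ and $\psi\in D^+$ such that*

$$\phi(y-y_0)+\psi(z-z_0)\ge0\qquad\text{for all }(y,z)\in(F,G)(E).\tag{5.1}$$

*For every $(u,v,w)\in X\times(-C)\times(-D)$ with $\Delta(u,v,w+z_0)\neq\emptyset$, the same pair satisfies*

$$\begin{gathered}\min\{\phi(y)+\psi(z)\mid(y,z)\in\Delta(u,v,w+z_0)\}=0,\\ \phi(v)=\psi(w)=\psi(z_0)=0.\end{gathered}\tag{5.2}$$

*This remains true with $\Delta^b$ in place of $\Delta$.*

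*Proof.* By (i) and (ii), Theorem 3.6 applies to $T=\operatorname{cl}Q$. It gives $(\phi,\psi)\in C^{+i}\times D^+$ nonnegative on $Q$, which proves (5.1).

Since $(v,w+z_0)\in-P$, Lemma 2.3(ii) shows that this pair is nonnegative on $\Delta(u,v,w+z_0)$ and that $\phi(v)+\psi(w)+\psi(z_0)=0$. All three terms are nonpositive, so all three vanish. By Lemma 2.3(i), the minimum is attained at $0\in\Delta^b(u,v,w+z_0)$. $\square$

*Remark 5.2.* In [6, Theorem 5.3], the cone generated by $\operatorname{epi}(F,G)-s_0$ is convex. Then $Q$ is convex, and (i) holds with $\mathcal L=\{W\}$. The conclusion of that theorem can hold only if $\Delta^b(u,v,w+z_0)\ne\emptyset$.

In this situation, (ii) is equivalent to the usual Slater condition $G(E)\cap(-\operatorname{int}D)\neq\emptyset$. One implication is clear. For the other, let $(\hat y,\hat z)\in(F,G)(E)$ with $\hat z\in-\operatorname{int}D$. The convex cone $\operatorname{cl}Q$ contains $(v,w+z_0)$ and $(\hat y-y_0,\hat z-z_0)$. Their sum lies in the open set $Y\times(-\operatorname{int}D)$. So $Q$ meets that set, and (ii) follows.

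Thus Theorem 5.1 contains [6, Theorem 5.3] with the Slater condition added. With $z_0=0$ and $\mathcal L=\{W\}$, it also covers the nearly subconvexlike case, in which $\operatorname{cl}Q$ is convex.

The next example shows that a constraint qualification has to be added. The one after it shows that (i) is strictly weaker than convexity of $\operatorname{cl}Q$.

*Example 5.3.* Let $X=Y=Z=E=\mathbb R$, $C=D=\mathbb R_+$, $F(x)=\{x\}$, $G(x)=\{x^2\}$, and $s_0=0$. Then $K=\{0\}$, and all hypotheses of [6, Theorem 5.3] hold. Since $t^{-1}(-t,-t,t^2)\to(-1,-1,0)$ as $t\to0^+$, we have $(-1,0)\in\Delta^b(0,0,0)$. No pair $(\phi,\psi)$ with $\phi>0$ is nonnegative there.

*Example 5.4.* For $x\in\mathbb R^3$, put

$$r(x)=\max\{|x_1-x_3|,|x_2-x_3|\},\qquad g(x)=3r(x)-x_3.$$

On the open set $O=\{r<x_3\}$, all coordinates are positive, and

$$q(x)=\frac{(x_1-x_3)(x_2-x_3)}{x_3}=\frac{x_1x_2}{x_3}-x_1-x_2+x_3$$

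is convex in each variable. Define $f=\max\{g,q\}$ on $O$ and $f=g$ elsewhere.

Since $q\le r$ on $O$, we have $f=g$ on the open set $O'=\{2r>x_3\}$. Moreover, $O\cup O'=\mathbb R^3\setminus\{0\}$, and $f=g$ on the coordinate axes. Hence $f$ is continuous, positively homogeneous, and convex in each variable. It is not convex, since $f(1+t,1-t,1)=-t^2$ for small $|t|$. The one-sided partial derivatives of $g$ and $q$ are at most $3$. So $f_0(x)=f(x)-3(x_1+x_2+x_3)$ is nonincreasing in each variable.

Take $X=E=Z=\mathbb R^3$, $Y=\mathbb R$, the nonnegative orthants as cones, $F(x)=\{f_0(x)\}$, $G(x)=\{x\}$, and $s_0=0$. The origin is a minimizer, the Slater condition holds, and

$$\operatorname{cl}Q=A=\{(y,z)\mid y\ge f_0(z)\}.$$

This cone is not convex, so $(F,G)$ is neither generalized convex in the sense of [6], nor nearly subconvexlike, nor ic-cone-convexlike. It is $\mathcal L$-convex for the three planes spanned by the objective axis and one constraint axis. So Theorem 5.1 applies. Indeed, $f\ge-x_3$ shows that $\phi=1$ and $\psi=(3,3,4)$ are multipliers.

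**Theorem 5.5.** *Let $\mathcal L$ be admissible and determining, and let (i) and (ii) of Theorem 5.1 hold. Assume that $\Delta(\bar u,\bar v,\bar w+z_0)\ne\emptyset$ for some $(\bar u,\bar v,\bar w)\in X\times(-C)\times(-D)$; this is automatic if $z_0=0$. Then $(x_0,y_0)$ is a Benson proper efficient element of (SOP) if and only if some $(\phi,\psi)\in C^{+i}\times D^+$ with $\psi(z_0)=0$ is nonnegative on $\Delta(u,v,w)$ for all $(u,v,w)\in X\times(-C)\times(-D)$.*

*Proof.* Necessity follows from Theorem 5.1 and Lemma 2.3(ii). The converse is proved as in [6, Theorem 5.6]. The inclusion $Q\subset\Delta(0,0,0)$ gives (5.1). For $x\in K$ and $y\in F(x)$, choose $z\in G(x)\cap(-D)$. Then $\phi(y-y_0)\ge-\psi(z)\ge0$, and (2.1) follows. $\square$

The cone generated by an $\mathcal L$-convex set need not inherit that property. We therefore give a second rule, whose hypothesis concerns the upper image itself near one point.

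**Theorem 5.6.** *Let $\mathcal L$ be admissible and determining. Assume that:*

- (i) *$A\cap N$ is $\mathcal L$-convex for some neighborhood $N$ of $(y_0,0)$;*
- (ii) *$z_0+\hat z\in-\operatorname{int}D$ for some $(\hat y,\hat z)\in\Theta(0,0,0)$;*
- (iii) *$(x_0,y_0)$ is a Benson proper efficient element of (SOP).*

*Then there are $\phi\in C^{+i}$ and $\psi\in D^+$ with $\psi(z_0)=0$ such that, for all $u\in X$, $v\in-C$, and $w\in-\operatorname{cone}(D+z_0)$,*

$$\phi(y)+\psi(z)\ge0\qquad\text{for all }(y,z)\in\Theta(u,v,w).\tag{5.3}$$

*Proof.* Let $T=T^b_A(y_0,0)$. By Proposition 3.7, this closed cone is $\mathcal L$-convex and satisfies $T+P\subset T$. It is contained in $\operatorname{cl}\operatorname{cone}(A-(y_0,0))$.

Let $(y,z)\in\Theta(0,0,0)$ and $t_n\to0^+$. There are $(y_n,z_n)\to(y,z)$ with $(y_0+t_ny_n,z_0+t_nz_n)\in A$. Adding $(0,-(1-t_n)z_0)$, which lies in $P$ for large $n$, shows that $(y,z_0+z)\in T$. In particular, $T$ contains $(0,z_0)$ and $(\hat y,z_0+\hat z)$.

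Theorem 3.6, used with $0$ in place of $z_0$, gives $(\phi,\psi)\in C^{+i}\times D^+$ nonnegative on $T$. Since $(0,z_0)\in T$ and $z_0\in-D$, we get $\psi(z_0)=0$.

It remains to show that $\Theta(u,v,w)\subset T$. Let $(y,z)\in\Theta(u,v,w)$ and $t_n\to0^+$, and put $h_n=\sqrt{t_n}$. There are $(y_n,z_n)\to(y,z)$ with

$$(y_0+h_nv+t_ny_n,\ z_0+h_nw+t_nz_n)\in A.$$

Write $w=-c(k+z_0)$ with $c\ge0$ and $k\in D$. For large $n$,

$$z_0+h_nw=(1-ch_n)z_0-ch_nk\in-D.$$

Since also $h_nv\in-C$, we obtain $(y_0,0)+t_n(y_n,z_n)\in A$. Hence $(y,z)\in T$. $\square$

*Remark 5.7.* Suppose that $F=\{f\}$ and $G=\{g\}$ are $C^2$ near $x_0\in\operatorname{int}E$, and let $z_0=g(x_0)$. Then (ii) holds if $g(x_0)+g'(x_0)x\in-\operatorname{int}D$ for some $x$. For $\ell=\phi\circ f+\psi\circ g$, condition (5.3) yields

$$\ell'(x_0)=0,\qquad\ell''(x_0)(u,u)\ge0$$

whenever $f'(x_0)u\in-C$ and $g'(x_0)u\in-\operatorname{cone}(D+z_0)$. The multiplier does not depend on $u$.

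*Example 5.8.* Let $E=E_1\times\dots\times E_m$ with each $E_j$ convex, and let $h_j\ge0$ and $g_j$ be real convex functions on $E_j$. Let the components of $\Phi:\mathbb R^m_+\to\mathbb R^p$ be nondecreasing and convex in each variable separately. Polynomials with nonnegative coefficients are examples. With the nonnegative orthants as cones, put

$$F(x)=\{\Phi(h_1(x_1),\dots,h_m(x_m))\},\qquad G(x)=\{(g_1(x_1),\dots,g_m(x_m))\}.$$

Then $A$ is $\mathcal L$-convex for the family of the spaces $Y\times Z_j$, where $Z_j$ is the $j$th constraint axis. So (i) of Theorem 5.6 holds.

To see this, let two points of $A$ have the same constraint coordinates except the $j$th, and let them arise from $x$ and $x'$. For each $k\ne j$, replace both $x_k$ and $x'_k$ by the one with the smaller value of $h_k$. The two points of $A$ still arise from the modified $x$ and $x'$. These now differ only in the $j$th block, in which all the data are convex.

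We next show that the determining property cannot be weakened.

**Theorem 5.9.** *Let $\mathcal L$ be admissible but not determining. Then there is a problem (SOP), with the given cones, $X=W$, and $s_0=0$, that satisfies (i)–(iii) of both Theorem 5.1 and Theorem 5.6, but for which no element of $C^{+i}\times D^+$ is nonnegative on $\Theta(0,0,0)$.*

*Consequently, for an admissible family, each of the two multiplier rules holds for all problems satisfying its conditions (i)–(iii) if and only if the family is determining.*

*Proof.* Choose $\phi\in C^+\setminus\{0\}$ and distinct $\psi_1,\psi_2\in D^+$ such that the functionals $\lambda_i=(\phi,\psi_i)$ are dependent on every $L\in\mathcal L$. Choose $\beta\in Y^*$ positive on $B$. Under (A1), dependence means that $\psi_1=\psi_2$ on every $Z_L$, so we may take $\phi=\beta$. Under (A2), we have $\phi(e)>0$.

In either case, $\mu=\max_B\phi/\beta$ is positive and is attained at some $b\in B$. The functional $\phi_0=\mu\beta-\phi$ belongs to $C^+$, and $\phi_0(b)=0<\phi(b)$. Define

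$$T=\{(y,z)\mid\phi_0(y)\ge0,\ \max\{\lambda_1(y,z),\lambda_2(y,z)\}\ge0\}.$$

This is a closed cone with $T+P\subset T$.

On each $L\in\mathcal L$, one of $\lambda_1,\lambda_2$ is a nonnegative multiple of the other. Indeed, they are equal on $L$ under (A1), and also under (A2) if $(e,0)\in L$. In the remaining case, they are dependent on $L$ and nonnegative on its spanning set $L\cap P$. Therefore the two convex sets $\{\lambda_i\ge0\}\cap(\xi+L)$ are nested, and $T$ is $\mathcal L$-convex.

Take $E=T$, $F(y,z)=\{y\}$, and $G(y,z)=\{z\}$. Then $A=Q=\Theta(0,0,0)=T$. If $(y,z)$ is feasible, then $\phi(y)\ge0$ and $\phi_0(y)\ge0$, so $\beta(y)\ge0$. Hence the origin is Benson proper efficient. For every $z\in Z$ and $i=1,2$,

$$\pm\left(-\frac{\psi_i(z)}{\phi(b)}\,b,\ z\right)\in T.\tag{5.4}$$

In particular, both constraint qualifications hold.

If $(\phi',\psi')$ is nonnegative on $T$, then (5.4) gives $\psi'=\dfrac{\phi'(b)}{\phi(b)}\,\psi_i$ for $i=1,2$. Since $\psi_1\ne\psi_2$, we get $\phi'(b)=0$. Thus $\phi'\notin C^{+i}$. $\square$

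Combining Theorem 5.9 with Example 2.6(c) gives the following.

**Corollary 5.10.** *Let $C=\mathbb R_+^p$ and $D=\mathbb R_+^m$. Let $\mathcal L$ be a family of coordinate subspaces of $\mathbb R^{p+m}$, one of which contains all the objective axes. The rules of Theorems 5.1 and 5.6 hold for all problems satisfying their conditions (i)–(iii) if and only if each objective axis and each constraint axis lie in a common member of $\mathcal L$. In particular, for $p\le2$ and any $m$, the family of all coordinate planes suffices.*

Our last example shows that the coordinate planes do not suffice for three objectives. Since they form a determining family, it also shows that admissibility cannot be omitted from Theorem 5.1.

*Example 5.11.* Let $p=3$, $m=1$, $\gamma=1/100$, and $\alpha=(1-\gamma)/2$. For $\xi=(y_1,y_2,y_3,z)$, put $s=y_2+z$ and $N=(y_1^2+y_2^2+z^2)^{1/2}$. Let $O=\{y_1>0,\ s>0\}$, and on $\operatorname{cl}O$ define

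$$h=y_1^\alpha s^\alpha N^\gamma,\qquad H=y_3+z+h.$$

Then $T=\{\xi\in\operatorname{cl}O\mid H(\xi)\ge0\}$ is a closed cone. On $O$, each of $y_1,s,h$ is at most $\sqrt2N$. Since $\alpha/\sqrt2>\gamma$, all four partial derivatives of $H$ are positive on $O$. Hence $T+P\subset T$.

We show that $T$ is convex along the coordinate planes. Let $d\ne0$ lie in such a plane, and let primes denote derivatives in the direction $d$ at a point of $O$. Put

$$\theta_1=\frac{d_1}{y_1},\qquad\theta_2=\frac{d_2+d_4}{s},\qquad\theta_3=\frac{N'}N,\qquad\rho=\frac{(d_1^2+d_2^2+d_4^2)^{1/2}}N.$$

Then $|\theta_3|\le\rho$, $N''/N\le\rho^2$, and $h'/h=\alpha\theta_1+\alpha\theta_2+\gamma\theta_3$. Since $2\alpha+\gamma=1$,

$$\frac{H''}h=\left(\frac{h'}h\right)^2-\alpha\theta_1^2-\alpha\theta_2^2-\gamma\theta_3^2+\gamma\frac{N''}N\le-\alpha^2(\theta_1-\theta_2)^2+\gamma\rho^2.\tag{5.5}$$

Suppose that $H'=0$. Then $d$ has exactly two nonzero entries, they have opposite signs, and $\rho>0$. If they are not $d_2$ and $d_4$, then $\theta_1\theta_2\le0$ and

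$$|\theta_1-\theta_2|=|\theta_1|+|\theta_2|\ge\rho/\sqrt2.$$

If they are $d_2$ and $d_4$, then $\theta_1=0$ and $|d_4|=|h'|\le\sqrt2N(|\theta_2|/2+\gamma\rho)$. Therefore

$$\rho\le\frac{|d_2+d_4|+2|d_4|}N\le2\sqrt2\,(|\theta_2|+\gamma\rho).$$

In both cases, $|\theta_1-\theta_2|\ge\rho/3$. As $\alpha^2/9>\gamma$, (5.5) gives $H''<0$.

Thus, on every segment in $O$ parallel to a coordinate plane, $H$ attains its minimum at an endpoint. So $T\cap O$ is convex along these planes. The same holds for $T$, because $T$ is closed and $T+\varepsilon(1,1,1,1)\subset T\cap O$ for every $\varepsilon>0$.

Now take $E=T$, $F(y,z)=\{y\}$, $G(y,z)=\{z\}$, and $s_0=0$. Then $Q=\Delta^b(0,0,0)=T$, and $(1,2,2,-1)$ is a Slater point. The closed cone $F(K)+C=\{y\mid(y,0)\in T\}$ meets $-C$ only at $0$. So the origin is Benson proper efficient.

Let $(\phi,\psi)$ be nonnegative on $T$. It vanishes at $k=(0,1,1,-1)$, because $\pm k\in T$. For $t>0$, put $c_t=(1+(1+t)^2+t^2)^{\gamma/2}$. Then $(1,1,-c_t,0)+tk\in T$, so $\phi_1+\phi_2\ge c_t\phi_3$. Letting $t\to\infty$ gives $\phi_3\le0$. Hence no multiplier with $\phi\in C^{+i}$ exists.
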